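# Bootstrapped Tolerances for Machine Learning Model Parameters: A Sharp Threshold on the Resample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\varepsilon$-almost empirical risk minimizers of a machine learning model form a confidence set for its risk minimizer, provided that the tolerance $\varepsilon$ is large enough. A natural choice is the smallest tolerance at which the fitted parameter has bootstrapped plausibility $1-\alpha$. We study this rule when each resample has size $\rho m$, where $m$ is the sample size, and the tolerance is multiplied by a constant $c$ and given a slack of order nearly $1/m$. For every $\rho$ and $c$, we determine its worst limiting noncoverage probability over all bounded VC-type models and all distributions, up to a factor independent of $\alpha$. We assume no smoothness, curvature, uniqueness or bootstrap consistency. The ordinary bootstrap has worst-case coverage zero, and no multiplier restores its nominal level. In contrast, the rule with $c=1$ is valid at all sufficiently small $\alpha$ if and only if $\rho<0.0894\ldots$, and $\rho=1/20$ suffices for every $\alpha\le 0.05$.

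## 1 Introduction

A model trained by empirical risk minimization comes with a natural family of candidate confidence sets: the parameters whose training loss is within $\varepsilon$ of the minimum. Dey and Williams (2023) show that such a set covers the risk minimizer when $\varepsilon$ is computed from a uniform convergence function. They then bootstrap the set to assign plausibilities to regions of the parameter space. The tolerance is an input to their bootstrap, and they leave its estimation for future work. The generalized inferential models of Cella and Martin (2022) do take the tolerance from the bootstrap, but assume that the bootstrap is consistent.

That assumption is restrictive. The bootstrap works in smooth, well-identified problems (Spokoiny and Zhilova, 2015), but it can fail at boundaries (Andrews, 2000), at other geometric irregularities (Drton and Williams, 2011), and under cube-root asymptotics (Cattaneo et al., 2020). The classical remedy resamples a vanishing fraction of the data and rescales by the convergence rate (Bickel et al., 1997). This requires knowing the rate, and it need not be valid uniformly over distributions (Andrews and Guggenberger, 2010).

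Validity, however, is a one-sided requirement, and an inconsistent bootstrap may still err on the safe side. We therefore ask: is there a fixed resampling fraction for which bootstrapped plausibility selects a valid tolerance, however irregular the model? We show that there is, and we find the critical fraction.

The reason is a scaling relation. A resample of size $\rho m$ carries the noise of the sample together with its own, so its total noise is larger by the factor $s=\sqrt{1+1/\rho}$. In a Gaussian approximation, multiplying the noise by $s$ multiplies the tolerance needed to cover the risk minimizer by at least $s$. Near a sample on which the bootstrapped tolerance fails, resampling typically multiplies it by less than $s$. Gaussian isoperimetry then forces such samples to be rare.

Our contributions are the following:

- We show that the worst limiting noncoverage probability is $1-\Phi(\kappa z_\alpha)$ up to a constant factor, where $z_\alpha$ is the upper normal quantile and $\kappa$ is an explicit function of $\rho$ and $c$.
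- We deduce that the rule is valid at all small levels if $\kappa>1$, and at no level otherwise. Without a multiplier, the critical fraction is $0.0894\ldots$.
- We prove that resamples of size $m/20$ give valid confidence sets at every confidence level of at least $95\%$.
- We show that the bootstrapped tolerance adapts to the unknown convergence rate, and that uniform convergence alone does not make it valid.

Section 2 defines the problem. Section 3 proves dimension-free inequalities for Gaussian models. Section 4 transfers them to machine learning models and proves matching lower bounds. Section 5 compares the results with related methods, and Section 6 concludes.

## 2 The Tolerance Selection Problem

Let $S=(Z_1,\dots,Z_m)$ be an i.i.d. sample of labelled examples from an unknown distribution $\mathcal D$, and let $\ell_\theta(Z)$ be the loss of the parameter $\theta\in\Theta$ on $Z$. We write $R(\theta)=\mathrm E\,\ell_\theta(Z)$ for the risk, $\widehat R_S$ for the empirical risk, and $\theta_0$ for a risk minimizer. We write $\widehat\theta_S$ for an empirical risk minimizer (ERM), which we assume to exist, although Theorem 9 does not need this. The set of $\varepsilon$-almost ERMs is
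$$\widehat\Theta_S^\varepsilon=\Big\{\theta : \widehat R_S(\theta)\le \inf_\vartheta \widehat R_S(\vartheta)+\varepsilon\Big\}.$$

**Definition 1.** A model is of *VC type* if its losses form a pointwise measurable class of $[0,1]$-valued functions and there are constants $K,v$ with the following property. For every distribution $Q$ and every $\delta\in(0,1)$, the class contains a $\delta$-net of itself in $L^2(Q)$ with at most $(K/\delta)^v$ elements.

This includes classifiers of finite VC dimension under zero-one loss, and bounded losses that are uniformly Lipschitz in a bounded Euclidean parameter. Probabilities of uncountable unions are understood as outer probabilities.

Fix $\rho\in(0,1]$, $c>0$ and $\alpha\in(0,1/2)$. Fix also a sequence $\tau_m$ such that
$$m\tau_m/(\log m)^3\to\infty,\qquad \sqrt m\,\tau_m\to0. \tag{1}$$

**Definition 2.** Let $S^*$ consist of $k=\lceil\rho m\rceil$ draws with replacement from $S$. The *bootstrapped plausibility* of $\theta$ is $\operatorname{pl}^{S}_\varepsilon(\theta)=\Pr[\theta\in\widehat\Theta^\varepsilon_{S^*}\mid S]$. Put
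$$q_S(\theta)=\min\{\varepsilon\ge0:\operatorname{pl}^{S}_\varepsilon(\theta)\ge1-\alpha\}.$$
The *bootstrapped tolerance* is $\widehat\varepsilon=c\,q_S(\widehat\theta_S)+\tau_m$.

**Definition 3.** The *worst-case noncoverage* is
$$\beta(\rho,c,\alpha)=\sup_{\text{VC-type models}}\ \limsup_{m\to\infty}\ \sup_{\mathcal D,\theta_0}\ \Pr\big[\theta_0\notin\widehat\Theta_S^{\widehat\varepsilon}\big],$$
where $\theta_0$ ranges over the risk minimizers under $\mathcal D$. The pair $(\rho,c)$ is *valid at level $\alpha$* if $\beta(\rho,c,\alpha)\le\alpha$.

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z=z_\alpha=\Phi^{-1}(1-\alpha)$. Our results are expressed through
$$\lambda=\rho^{-1/2},\qquad s=\sqrt{1+\lambda^2},\qquad \mu=\frac{c\lambda}{1+c},\qquad \kappa=\mu\Big(1-\frac1{c(s-1)}\Big). \tag{2}$$
Note that $\kappa<\mu<\lambda$.

## 3 Bootstrapped Tolerances in Gaussian Models

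Let $\xi,\xi'$ be independent with the standard Gaussian law $\gamma$ on $\mathbb R^n$, and let $\zeta$ be a standard normal scalar.

**Definition 4.** A *Gaussian model* is a finite family of affine functions $f_\theta(x)=\langle g_\theta,x\rangle-b_\theta$ on $\mathbb R^n$, with every $b_\theta\ge0$ and with $f_{\theta_0}=0$. Put $T=\max_\theta f_\theta$. Its *failure set* is $A=\bigcup_\theta A_\theta$, where
$$A_\theta=\Big\{y: f_\theta(y)>0,\ \ \Pr\big[(T-f_\theta)(y+\lambda\xi')\le f_\theta(y)/c\big]\ge1-\alpha\Big\}.$$

Here $f_\theta(\xi)$ stands for $\widehat R_S(\theta_0)-\widehat R_S(\theta)$, and $f_\theta(\xi+\lambda\xi')$ for the same difference on a resample. Thus $b_\theta$ is the excess risk and $T(\xi)$ is the smallest tolerance that covers $\theta_0$. The scaling relation from the introduction is
$$T(sx)\ge sT(x),\qquad \xi+\lambda\xi'\overset{d}{=}s\xi, \tag{3}$$
where the inequality holds because $b_\theta\ge0$.

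We use three standard facts.

- **Isoperimetry** (Borell, 1975). If $\gamma(E)\ge\bar\Phi(r)$, then $\operatorname{dist}(\xi,E)$ is stochastically at most $(r+\zeta)_+$.
- **Shifts** (the Neyman–Pearson lemma). If $\Pr[y+\lambda\xi'\in E]\ge\Phi(a)$, then $\Pr[x+\lambda\xi'\in E]\ge\Phi(a-|x-y|/\lambda)$.
- **The Poincaré inequality.** A $1$-Lipschitz function of $\xi$ has variance at most $1$.

For $0\le u<\mu$, define
$$\varphi(u)=1+\frac1{c(1-u/\mu)}.$$
This function is increasing, and $\varphi(\kappa)=s$ when $\kappa\ge0$.

**Lemma 5.** *Let $y\in A_\theta$ and $t=f_\theta(y)$. Then $0<\mu z|g_\theta|\le t$. If $|x-y|=uz$ with $u<\mu$, then $f_\theta(x)>0$ and*
$$f_\theta(x)+t/c\le\varphi(u)f_\theta(x),\qquad \Pr\big[(T-f_\theta)(x+\lambda\xi')\le t/c\big]\ge\Phi\big((1-u/\lambda)z\big).$$
*Moreover, $A_\theta$ is closed.*

**Proof.** Since $t>0$ and $b_\theta\ge0$, we have $g_\theta\ne0$. Since $T\ge0$, the definition of $A_\theta$ gives
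$$\Pr[-t-\lambda\langle g_\theta,\xi'\rangle\le t/c]\ge\Phi(z).$$
Hence $(1+1/c)t\ge\lambda z|g_\theta|$, which is the first claim. It follows that $f_\theta(x)\ge(1-u/\mu)t>0$, which gives the inequality involving $\varphi$. The probability bound is the shift inequality. Finally, $f_\theta$ is bounded away from zero on $A_\theta$, and the probability defining $A_\theta$ is upper semicontinuous in $y$. So $A_\theta$ is closed. ∎

Since $\varphi(u)<s$ for $u<\kappa$, the lemma conflicts with (3) if a typical point lies within distance $\kappa z$ of $A$. The next theorem makes this precise.

**Theorem 6.** *Suppose that $\kappa>0$. There is a constant $C$, depending only on $(\lambda,c)$ and locally bounded in them, such that every Gaussian model satisfies*
$$\gamma(A)\le C\,\bar\Phi(\kappa z)\qquad\text{for all }\alpha\in(0,1/2).$$

**Proof.** All implied constants depend only on $(\lambda,c)$, locally uniformly. Write $\gamma(A)=2\bar\Phi(r)$, so that $r\ge0$. We may assume that $r\le\kappa z$ and that $z$ is large, as the claim is otherwise trivial.

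We first reduce to a Lipschitz model. Let $g_*$ be the smallest of the numbers $|g_\theta|$ for which $A'=\bigcup_{|g_\theta|\le g_*}A_\theta$ has measure at least $\bar\Phi(r)$. By minimality, $A''=\bigcup_{|g_\theta|\ge g_*}A_\theta$ also has measure at least $\bar\Phi(r)$. We have $g_*>0$, and multiplying every $f_\theta$ by the same positive constant leaves each $A_\theta$ unchanged. We may therefore take $g_*=1$. Define
$$\widetilde T=\max_\theta\frac{f_\theta}{\max(1,|g_\theta|)}.$$
This function is $1$-Lipschitz, satisfies (3), and lies between $0$ and $T$. By Lemma 5, $\widetilde T\ge\mu z$ on $A''$. Isoperimetry then gives
$$\mathrm E\,\widetilde T(\xi)\ge\mu z-\mathrm E(r+\zeta)_+\ge(\mu-\kappa)z-1. \tag{4}$$

Next consider
$$\Gamma(x)=\mathrm E\,\widetilde T(x+\lambda\xi')-s\widetilde T(x).$$
It is $(1+s)$-Lipschitz, and $\mathrm E\,\Gamma(\xi)\ge0$ by (3). Put $u(x)=\operatorname{dist}(x,A')/z$ and $\nu=(\kappa+\mu)/2$.

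Suppose that $u(x)\le\nu$. Choose a nearest point $y\in A_\theta\subseteq A'$ with $|g_\theta|\le1$, and put $t=f_\theta(y)$. The function $\widetilde T-f_\theta$ is nonnegative and $2$-Lipschitz. By Lemma 5, its value at $x+\lambda\xi'$ is at most $t/c$ with probability at least $\Phi((1-\nu/\lambda)z)$. Isoperimetry in $\xi'$ gives
$$\mathrm E(\widetilde T-f_\theta)(x+\lambda\xi')\le t/c+2\lambda\,\mathrm E\big(\zeta-(1-\nu/\lambda)z\big)_+\le t/c+O(1/z).$$
We have $\mathrm Ef_\theta(x+\lambda\xi')=f_\theta(x)\le\widetilde T(x)$, so Lemma 5 yields
$$\Gamma(x)\le\big(\varphi(u(x))-s\big)\widetilde T(x)+O(1/z).$$

In particular $\Gamma\le O(1/z)$ on $A'$, and hence $\Gamma(x)\le(1+s)zu(x)+O(1/z)$ everywhere. Define $\psi(w)=\varphi(\min(w_+,\nu))-s$ for real $w$. As $\psi(\nu)>0$, the two bounds combine to give, for all $x$,
$$\Gamma(x)\le\psi(u(x))\widetilde T(x)+(1+s)zu(x)\mathbf 1\{u(x)>\nu\}+O(1/z).$$

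We integrate this against $\gamma$. The middle term has mean $O(1/z)$, because $zu(\xi)$ is stochastically at most $(\kappa z+\zeta)_+$ and $\nu>\kappa$. The function $\psi\circ u$ is $O(1/z)$-Lipschitz, so its covariance with $\widetilde T$ is $O(1/z)$ by the Poincaré inequality. Using $\mathrm E\,\Gamma(\xi)\ge0$ and (4), we obtain
$$\mathrm E\,\psi(u(\xi))\ge-O(1/z^2). \tag{5}$$

Finally, $\psi$ is bounded, nondecreasing and smooth near $\kappa$, with $\psi(\kappa)=0$. Thus $\psi(w)\le\varphi'(\kappa)(w-\kappa)+O((w-\kappa)^2)$ for all real $w$. With $r'=\max(r,\kappa z-1)$, isoperimetry gives
$$\mathrm E\,\psi(u(\xi))\le\mathrm E\,\psi\Big(\frac{r'+\zeta}{z}\Big)\le\varphi'(\kappa)\frac{r'-\kappa z}{z}+O(1/z^2).$$
Comparison with (5) shows that $r'\ge\kappa z-O(1/z)$. For large $z$ this forces $r=r'$, and therefore
$$\gamma(A)\le2\bar\Phi\big(\kappa z-O(1/z)\big)=O\big(\bar\Phi(\kappa z)\big).\qquad∎$$

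Theorem 6 gives no numerical guarantee at a conventional level. For that purpose we compare quantiles instead of means.

**Theorem 7.** *Suppose that $\kappa>0$, and define $a>0$ by $\Phi(-a)=\Phi((1-\kappa/\lambda)z)-1/2$. If $a+2/s<0.89$, then every Gaussian model satisfies $\gamma(A)\le\bar\Phi(\kappa z-1)$.*

**Proof.** Let $A^+=\{x:\operatorname{dist}(x,A)<\kappa z\}$. For $x\in A^+$, choose $y\in A_\theta$ with $|x-y|=uz$ and $u<\kappa$. The event in Lemma 5 and the event $\langle g_\theta,\xi'\rangle\le0$ occur together with probability at least $\Phi(-a)$. When they do,
$$T(x+\lambda\xi')\le f_\theta(x)+f_\theta(y)/c\le\varphi(u)f_\theta(x)<sT(x). \tag{6}$$

Put $p=\Phi(-a-2/s)-0.004>0$, and choose $M$ with $\gamma(T<M)\le p\le\gamma(T\le M)$. Define
$$E=\big\{x:\Pr[T(x+\lambda\xi')<sM]\ge\Phi(-a)\big\}.$$
By (6), $A^+\subseteq\{T>M\}\cup E$. If $\gamma(E)\ge\bar\Phi(2)$, then isoperimetry and the shift inequality would give
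$$\Pr[T(\xi+\lambda\xi')<sM]\ge\mathrm E\,\Phi\Big(-a-\frac{(2+\zeta)_+}{\lambda}\Big)\ge\Phi\Big(-\frac{\lambda a+2}{s}\Big)-\frac{\mathrm E(\zeta-2)_+}{\lambda\sqrt{2\pi}}>p.$$
The second inequality removes the positive part using $\Phi'\le1/\sqrt{2\pi}$. The third uses $1\le\lambda\le s$ and $\mathrm E(\zeta-2)_+<0.0085$. By (3), however, the left side is at most $\gamma(T<M)\le p$.

Hence $\gamma(E)<\bar\Phi(2)<0.023$, and
$$\gamma(A^+)\le1-p+0.023\le\Phi(0.89)+0.027<\Phi(1).$$
If $\gamma(A)=\bar\Phi(r)$, isoperimetry gives $\gamma(A^+)\ge\Phi(\kappa z-r)$. Therefore $r\ge\kappa z-1$. ∎

## 4 Validity for Machine Learning Models

### 4.1 Gaussian Approximation

The variances of loss differences may have many orders of magnitude, and there need not be a limit law. We therefore approximate each difference on its own scale. The following lemma is a variant of the soft-maximum Lindeberg argument of Chatterjee (2005) and Chernozhukov et al. (2013). Smoothed min-max functions also appear in Peccati and Turchi (2023).

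**Lemma 8.** *Let $U\subseteq\mathbb R^p$ be a union of $J$ orthants $\{x:x_j\le u_{aj}\text{ for all }j\}$, $a=1,\dots,J$, where thresholds may be $+\infty$. Put $\Lambda=3\log(2Jp)$. Let $W$ be a sum of $n$ i.i.d. centered vectors $W_i$ with $\|W_i\|_\infty\le\omega\le1/\Lambda$, and let $H$ be a centered Gaussian vector. Suppose that all coordinates of $W$ and $H$ have variance at most $\sigma^2$, and that their covariance matrices differ entrywise by at most $\chi$. Then, for a universal constant $C$,*
$$\Pr[W\in U]\le\Pr[H-(1,\dots,1)\in U]+C\big(\Lambda\chi+\Lambda^2\sigma^2\omega+\Lambda^{7/2}\sigma^3n^{-1/2}\big).$$

**Proof.** We may assume that each orthant has a finite threshold. Define
$$F_a(x)=\frac1\Lambda\log\sum_je^{\Lambda(x_j-u_{aj})},\qquad F(x)=-\frac1\Lambda\log\sum_ae^{-\Lambda F_a(x)}.$$
Then $F$ is within $1/3$ of $\min_a\max_j(x_j-u_{aj})$. Compose $F$ with a fixed smooth $[0,1]$-valued function that equals $1$ below $1/3$ and $0$ above $2/3$. The result $\Psi$ lies between the indicators of $U$ and $U+(1,\dots,1)$.

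Let $\pi_{aj}\propto e^{\Lambda(x_j-u_{aj})}$ be probability weights in $j$, and let $w_a\propto e^{-\Lambda F_a}$ be probability weights in $a$. Put $\pi_j=\sum_aw_a\pi_{aj}$. We claim that
$$\sum_{j,l}|\partial_{jl}\Psi|\le C\Lambda,\qquad |D^3\Psi(x)[y,y,y]|\le C\Lambda^2\sum_j\pi_j(x)|y_j|^3,\qquad \pi_j(x+y)\le e^{4\Lambda\|y\|_\infty}\pi_j(x).$$
The first bound follows from $\partial_jF=\pi_j$ and
$$\partial_{jl}F=\Lambda\Big(\pi_j\mathbf 1_{j=l}-2\sum_aw_a\pi_{aj}\pi_{al}+\pi_j\pi_l\Big).$$
For the second, the $i$th derivative of $F_a$ along $y$ is $\Lambda^{i-1}$ times the $i$th cumulant of $y_j$ under $\pi_{a\cdot}$. For $i\le3$, its absolute value is thus at most $C\Lambda^{i-1}(\sum_j\pi_{aj}|y_j|^3)^{i/3}$. The chain rule and Hölder's inequality give the same bound for $F$ with $\pi_j$ in place of $\pi_{aj}$, and then for $\Psi$. The third bound holds because each of $w_a$ and $\pi_{aj}$ changes by a factor of at most $e^{2\Lambda\|y\|_\infty}$.

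Write $H$ as a sum of $n$ i.i.d. Gaussian vectors $H_i$, independent of the $W_i$. Replace $W_i$ by $H_i$ one index at a time, expanding $\Psi$ about the sum $X$ of the other terms. The first-order terms have mean zero, and the second-order terms differ in mean by at most $C\Lambda\chi/n$. As $X$ is independent of $W_i$ and $\Lambda\omega\le1$, the remainder for $W_i$ has mean absolute value at most
$$C\Lambda^2\omega\sum_j\mathrm E\pi_j(X)\,\mathrm EW_{ij}^2\le C\Lambda^2\omega\sigma^2/n.$$
The corresponding bound for $H_i$ is $C\Lambda^2\mathrm E\|H_i\|_\infty^3\le C\Lambda^2(\sigma^2\Lambda/n)^{3/2}$. Summing over $i$ proves the lemma. ∎

**Theorem 9.** *Fix a VC-type model. Let $\mathcal M$ be the event that*
$$\widehat R_S(\theta_0)>\widehat R_S(\theta)+c\,q_S(\theta)+\tau_m\quad\text{for some }\theta\in\Theta.$$
*Let $\mathcal U$ be any neighborhood of $(\lambda,c,\alpha)$ in $[1,\infty)\times(0,\infty)\times(0,1/2)$. Then $\limsup_m\sup_{\mathcal D,\theta_0}\Pr[\mathcal M]$ is at most the supremum of $\gamma(A)$ over all Gaussian models and all parameters in $\mathcal U$.*

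**Proof.** Let $\mathcal D$ and $\theta_0$ depend arbitrarily on $m$. Write $P$, $P_m$ and $P_k^*$ for averages over $\mathcal D$, $S$ and $S^*$. Fix a small $\eta>0$ and put
$$\lambda_m=\sqrt{m/k},\qquad\delta=\eta/\sqrt{\log m},\qquad\tau=\tau_m/(4c).$$
Let $V_\theta=\widehat R_S(\theta_0)-\widehat R_S(\theta)$, and let $V^*_\theta$ be the same difference on $S^*$.

*Step 1: discretization.* Choose a $1/m$-net $\Theta'\ni\theta_0$ in $L^2(P)$, of size $N\le(Km)^v+1$. Define
$$\Delta=\sup\big\{P_m|\ell_\theta-\ell_\vartheta|:\|\ell_\theta-\ell_\vartheta\|_{L^2(P)}\le1/m\big\}.$$
Corollary 5.1 of Chernozhukov et al. (2014) states that a VC-type class with $\sup_\phi P\phi^2\le\sigma^2\le1/4$ satisfies
$$\mathrm E\sup_\phi|(P_m-P)\phi|\le C\Big(\sigma\sqrt{\log(1/\sigma)/m}+\log(1/\sigma)/m\Big),$$
where $C$ depends only on the covering constants. The functions $|\ell_\theta-\ell_\vartheta|$ in the definition of $\Delta$ form such a class with $\sigma=1/m$. Hence $\mathrm E\Delta=O(\log m/m)$.

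The probability that some observation is drawn at least $j$ times is at most $m/j!$, which tends to zero for $j=\lceil\log m\rceil$. Outside this event, replacing a parameter by its net point changes $V^*_\theta$ by at most $\lambda_m^2\Delta\log m$. It changes $V_\theta$ by at most $\Delta$. Both changes are $o_P(\tau)$ by (1). So, up to an event of probability $o(1)$, $\mathcal M$ implies that some $\theta\in\Theta'$ satisfies
$$\Pr\big[V^*_\vartheta-V^*_\theta\le V_\theta/c-3\tau\ \text{ for all }\vartheta\in\Theta'\ \big|\ S\big]\ge1-\alpha-o(1). \tag{7}$$
From now on, all parameters range over $\Theta'$.

*Step 2: replacing the resample.* Let $G$ be Gaussian with the mean and covariance of $V$. Let $G'$ be an independent centered Gaussian vector with covariance $\lambda_m^2\operatorname{Cov}(V)$. Put $d_{\theta\vartheta}=\operatorname{sd}(V_\theta-V_\vartheta)$. For an array $e=(e_{\theta\vartheta})$, define
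$$\Pi_\theta(y,e)=\Pr\big[(y+G')_\vartheta-(y+G')_\theta\le y_\theta/c+e_{\theta\vartheta}\ \text{ for all }\vartheta\big].$$
For a bounded function $\phi$, put $r(\phi)=\delta\operatorname{sd}_P(\phi)/\sqrt m+\tau$.

We apply Lemma 8 conditionally on $S$, with $n=k$ and $J=1$. The coordinates of $W$ are $(P_k^*-P_m)\phi/r(\phi)$ for $\phi=\ell_\theta-\ell_\vartheta$, and those of $H$ are $(G'_\vartheta-G'_\theta)/r(\phi)$.

To bound $\chi$, let $\bar\phi=(\phi-P\phi)/(\sqrt m\,r(\phi))$. The two covariance matrices are $\lambda_m^2$ times those of the functions $\bar\phi$ under $P_m$ and under $P$. We have $P\bar\phi^2\le\delta^{-2}$ and $|\bar\phi|\le2/(\sqrt m\,\tau)$. Bernstein's inequality and a union bound therefore give
$$\max_{\phi_1,\phi_2}|(P_m-P)(\bar\phi_1\bar\phi_2)|=O_P\Big(\frac{\log m}{m\tau}\Big),\qquad\max_\phi|P_m\bar\phi|=O_P\Big(\frac{\log m}{\sqrt m}\Big).$$
Consequently,
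$$\Lambda=O(\log m),\quad\sigma^2=O_P(\log m),\quad\omega=o\big((\log m)^{-3}\big),\quad\chi=o_P\big((\log m)^{-2}\big). \tag{8}$$
The error in Lemma 8 is thus $o_P(1)$, uniformly over the thresholds. With $e^{(1)}_{\theta\vartheta}=\delta d_{\theta\vartheta}-2\tau$, it follows from (7) that
$$\Pr[\mathcal M]\le\Pr\Big[\max_\theta\Pi_\theta(V,e^{(1)})\ge1-\alpha-\eta\Big]+o(1).$$

*Step 3: replacing the sample.* Draw $B=\lceil\eta^{-2}\log(mN)\rceil$ independent copies of $G'$, and let $\widehat\Pi_\theta$ be the resulting empirical version of $\Pi_\theta$. For any fixed $y$ and $e$, Hoeffding's inequality shows that $\max_\theta|\widehat\Pi_\theta(y,e)-\Pi_\theta(y,e)|\le\eta$, except with probability at most $2Ne^{-2B\eta^2}=o(1)$.

Condition on the copies. The set of $y$ with $\max_\theta\widehat\Pi_\theta(y,e^{(1)})\ge1-\alpha-2\eta$ is a union of at most $N2^B$ orthants in the $N^2$ coordinates $y_\vartheta-(1+1/c)y_\theta$. There is one orthant for each choice of $\theta$ and of a sufficiently large subset of the copies.

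At $y=V$, each coordinate equals $P_m\phi$ for a function $\phi$ bounded by $1+1/c$, and
$$r(\phi)\le\delta d_{\theta\vartheta}+\delta d_{\theta\theta_0}/c+\tau.$$
We center each coordinate, divide it by $r(\phi)$, and apply Lemma 8 with $n=m$. Now $\chi=0$, and the other bounds in (8) hold deterministically. Using Hoeffding's bound at $y=V$ and at $y=G$, we get
$$\Pr[\mathcal M]\le\Pr\Big[\max_\theta\Pi_\theta(G,e^{(2)})\ge1-\alpha-3\eta\Big]+o(1), \tag{9}$$
where $e^{(2)}_{\theta\vartheta}=2\delta d_{\theta\vartheta}+\delta d_{\theta\theta_0}/c-\tau$.

*Step 4: removing the errors.* We use Nazarov's inequality (see Chernozhukov et al., 2017). For $N$ jointly Gaussian variables of unit variance, it states that lowering every threshold of an orthant by $t$ reduces its probability by at most $t(\sqrt{2\log N}+2)$. The variable $G'_\vartheta-G'_\theta$ has standard deviation $\lambda_md_{\theta\vartheta}$. Deleting the terms $2\delta d_{\theta\vartheta}$ from $e^{(2)}$ therefore reduces $\Pi_\theta$ by at most $C\eta$, where $C$ depends only on the model. Constraints with $d_{\theta\vartheta}=0$ are unaffected.

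Put $\alpha'=\alpha+(C+3)\eta$, which is below $1/2$ for small $\eta$. On the event in (9), some $\theta$ satisfies
$$\Pr\Big[\max_\vartheta(G+G')_\vartheta-(G+G')_\theta\le\frac{G_\theta+\delta d_{\theta\theta_0}}{c}-\tau\ \Big|\ G\Big]\ge1-\alpha'. \tag{10}$$
Keeping only $\vartheta=\theta_0$ shows that
$$(\lambda_mz_{\alpha'}-\delta/c)\,d_{\theta\theta_0}\le(1+1/c)G_\theta-\tau.$$
For large $m$, this gives $G_\theta>0$ and $d_{\theta\theta_0}\le C'G_\theta$, with $C'$ independent of $m$. The threshold in (10) is then at most $G_\theta/c_m$, where $c_m=c/(1+C'\delta)$.

Finally, write $G_\theta=\langle g_\theta,\xi\rangle-b_\theta$ with $b_\theta=R(\theta)-R(\theta_0)\ge0$. We have shown that the event in (9) places $\xi$ in the failure set of this Gaussian model with parameters $(\lambda_m,c_m,\alpha')$. These parameters lie in $\mathcal U$ for small $\eta$ and large $m$. ∎

> **Remark.** The event $\mathcal M$ allows any $\theta$. The upper bounds below therefore also hold for the set $\{\vartheta:\widehat R_S(\vartheta)\le\widehat R_S(\tilde\theta)+c\,q_S(\tilde\theta)+\tau_m\}$, where $\tilde\theta$ is the output of an arbitrary training algorithm run on $S$.

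### 4.2 The Worst-Case Coverage

We can now prove the main result.

**Theorem 10.** *Let $\rho\in(0,1]$, $c>0$ and $\alpha\in(0,1/2)$, and let $\kappa$ be as in (2).*

*(a) There is a constant $C_{\rho,c}$, independent of $\alpha$, such that*
$$\bar\Phi(\kappa z_\alpha)<\beta(\rho,c,\alpha)\le C_{\rho,c}\,\bar\Phi(\kappa z_\alpha).$$

*(b) If $\kappa<0$, then $\beta(\rho,c,\alpha)=1$.*

*(c) If $\rho\le1/20$, $c\ge1$ and $\alpha\le0.05$, then $\beta(\rho,c,\alpha)\le\alpha$.*

**Proof.** Noncoverage implies the event $\mathcal M$, with $\theta=\widehat\theta_S$. The upper bound in (a) thus follows from Theorems 6 and 9 by shrinking $\mathcal U$ when $\kappa>0$. It is trivial when $\kappa\le0$.

For (c), it suffices to treat $c=1$. Then $s\ge\sqrt{21}$, $z\ge1.6448$, and
$$\kappa=\frac\lambda2\cdot\frac{s-2}{s-1}\ge1.611,\qquad\Big(1-\frac\kappa\lambda\Big)z=\frac{sz}{2(s-1)}.$$
If $s\ge6$, the last quantity is at least $z/2$, and the number $a$ of Theorem 7 is at most $0.541$. If $\sqrt{21}\le s\le6$, it is at least $0.6z$, and $a\le0.42$. In both cases $a+2/s<0.88$, so Theorem 7 applies in a neighborhood of our parameters. Theorem 9 gives $\beta\le\bar\Phi(\kappa z-1)$. This is at most $\alpha$, since $(\kappa-1)z\ge0.611\cdot1.6448>1$.

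We turn to the lower bounds. Fix $w>0$ and an integer $d$. Let $Z$ be uniform on $\{\pm1\}^{d+1}$, with coordinates indexed from $0$, and let $\Theta=\{\theta_0,\star\}\cup\{\pm1\}^d$. Define
$$f_{\theta_0}(x)=0,\qquad f_\star(x)=-\frac{x_0}d,\qquad f_\sigma(x)=x_0+\frac wd\sqrt{\frac\pi2}\sum_{i=1}^d\sigma_ix_i\quad(\sigma\in\{\pm1\}^d),$$
and put $T=\max_\theta f_\theta$. Let $\ell_\theta=1/2-hf_\theta$, with $h>0$ small enough that the losses lie in $[0,1]$. This model is finite. All risks are equal, so $\theta_0$ is a risk minimizer.

Let $\bar Z$ and $\bar Z^*$ be the sample and resample means. Put $Y=\sqrt m\,\bar Z$ and $Y'=\sqrt m(\bar Z^*-\bar Z)$. Then $Y$ converges in law to $\xi$, and the conditional law of $Y'$ converges in probability to that of $\lambda\xi'$.

We measure tolerances in units of $h/\sqrt m$, in which $\tau_m$ tends to zero by (1). Noncoverage is then the event $T(Y)>cq+o(1)$, where $q$ is the conditional $(1-\alpha)$-quantile of
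$$T^*=(T-f_{\widehat\theta_S})(Y+Y').$$

Write $\approx$ for equality up to a term that tends to zero in probability as $m\to\infty$ and then $d\to\infty$. By Markov's inequality, such a term is also negligible conditionally on $S$, with probability tending to one. With $\widehat\sigma_i=\operatorname{sign}Y_i$, the law of large numbers gives
$$f_{\widehat\sigma}(Y)\approx Y_0+w,\qquad f_{\widehat\sigma}(Y+Y')\approx Y_0+Y_0'+w,\qquad\max_\sigma f_\sigma(Y+Y')\approx Y_0+Y_0'+sw.$$
Fix $\eta>0$. We consider two disjoint events, ignoring sets of vanishing probability.

First suppose that $Y_0+w>\max\{c(s-1)w,\mu z\}+\eta$. Then $\widehat\theta_S=\widehat\sigma$ and $T(Y)\approx Y_0+w$. Moreover,
$$T^*\approx\max\{(s-1)w,\,-Y_0'-Y_0-w\},\qquad\text{so}\qquad q\approx\max\{(s-1)w,\ \lambda z-Y_0-w\}.$$
Since $(1+c)\mu=c\lambda$, the supposed inequality makes $T(Y)-cq$ bounded below by a positive constant. So $\theta_0$ is not covered.

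Next suppose that $Y_0<-sw-\lambda z-\eta$. Then $\widehat\theta_S=\star$. With conditional probability exceeding $1-\alpha$, every $f_\sigma(Y+Y')$ is negative and $f_\star(Y+Y')$ is positive. Hence $q=0$, whereas $T(Y)=|Y_0|/d$. As $m\to\infty$ before $d$ does, $\theta_0$ is again not covered.

Letting $\eta\to0$, we conclude that for every $w>0$,
$$\beta(\rho,c,\alpha)\ge\bar\Phi\big(\max\{c(s-1)w,\mu z\}-w\big)+\bar\Phi(sw+\lambda z).$$
The choice $w=\mu z/(c(s-1))$ makes the first term $\bar\Phi(\kappa z)$, which proves the strict lower bound in (a). If $\kappa<0$, then $c(s-1)<1$, and the first term tends to $1$ as $w\to\infty$. This proves (b). ∎

**Corollary 11.** *The pair $(\rho,c)$ is valid at all sufficiently small levels if and only if*
$$\rho<1\qquad\text{and}\qquad c>\frac{\lambda+s+1}{\lambda(\lambda-1)}.$$
*Otherwise it is valid at no level. For $c=1$, the condition is*
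$$\rho<\rho_*=\frac1{s_*^2-1}=0.0894\ldots,$$
*where $s_*=3.4892\ldots$ is the largest root of $s^3-3s^2-4s+8$.*

**Proof.** If $\kappa>1$, then $\bar\Phi(\kappa z_\alpha)/\alpha\to0$ as $\alpha\to0$. If $\kappa\le1$, then $\bar\Phi(\kappa z_\alpha)\ge\alpha$ at every level. Theorem 10(a) thus gives the dichotomy according to whether $\kappa>1$. This inequality rearranges to the stated condition, using $\lambda/(s-1)=(s+1)/\lambda$. For $c=1$, it says that $s>2$ and $(s+1)(s-2)^2>4(s-1)$, which is $s>s_*$. ∎

> **Remark.** The lower bounds do not depend on $\theta_0$ being non-unique. Add a data point of probability $m^{-2}$ on which $\theta_0$ has loss $0$ and every other parameter has loss $1$. Then $\theta_0$ is the only risk minimizer, and the coverage changes by at most $1/m$.

Validity would be of little use if the tolerance were excessive. The following result, which holds for any model with bounded loss, shows that it follows the rate of the smallest tolerance that covers $\theta_0$.

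**Theorem 12.** *Suppose that for some $K_0$ and $p\in(0,1)$, and for every $n\le m$,*
$$\mathop{\mathrm E}_{S\sim\mathcal D^n}\Big[\widehat R_S(\theta_0)-\inf_\theta\widehat R_S(\theta)\Big]\le K_0n^{-p}.$$
*Then $\mathrm E\,\widehat\varepsilon\le C_p\,cK_0\,\alpha^{-1}(\rho m)^{-p}+\tau_m$, where $C_p=\sum_{j\ge1}(j!)^{p-1}$.*

**Proof.** The conditional mean of $\widehat R_{S^*}$ is $\widehat R_S$, and $\widehat R_S(\widehat\theta_S)\le\widehat R_S(\theta_0)$. Markov's inequality therefore gives
$$\alpha\,\mathrm E\,q_S(\widehat\theta_S)\le\mathrm E\Big[\widehat R_{S^*}(\theta_0)-\inf_\theta\widehat R_{S^*}(\theta)\Big].$$
Split $S^*$ into layers, the $j$th containing one copy of each observation drawn at least $j$ times. Given the multiplicities, this layer is an i.i.d. sample from $\mathcal D$. Its size $n_j$ satisfies $\mathrm En_j\le m\binom kjm^{-j}\le k/j!$. Optimizing separately on each layer and applying Jensen's inequality, we bound the right side by
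$$\frac{K_0}k\sum_j\mathrm E\,n_j^{1-p}\le\frac{K_0}k\sum_j(k/j!)^{1-p}=C_pK_0k^{-p}.\qquad∎$$

### 4.3 Examples

We give two examples showing why the slack and a complexity assumption are present.

**Example 13.** A slack $\tau_m=o(1/m)$ is too small. Let $\Theta=\{\theta_0,\theta_1\}$ and $t=2\tau_m+m^{-2}$. Choose $\mathcal D$ so that $\ell_{\theta_0}-\ell_{\theta_1}$ equals $-1$ with probability $t$, and equals $t$ otherwise. Then $\theta_0$ is the risk minimizer. With probability tending to one, the value $-1$ is never observed. In that case $\theta_1$ is the ERM of every resample, so $\widehat\varepsilon=\tau_m<t$ and $\theta_0$ is missed. The first condition in (1) is thus necessary up to logarithmic factors.

**Example 14.** Uniform convergence cannot replace Definition 1. Choose increasing sample sizes $m_j$ with $\tau_{m_j}<1/(2j)$, and disjoint sets $\mathcal X_j$ of size $jm_j^2$. Labels are signs. Let $\ell_{\theta_0}=1/2$, and for each $j$ and each $\sigma\in\{\pm1\}^{\mathcal X_j}$, include the loss
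$$\ell_{j,\sigma}(x,y)=\frac12-\frac{y\,\sigma(x)\mathbf 1\{x\in\mathcal X_j\}}{2j}.$$
This class is totally bounded in the supremum norm, so it is a strong uniform Glivenko–Cantelli class.

Let $x$ be uniform on $\mathcal X_j$ and $y$ an independent fair sign, so that all risks are equal. With probability at least $1-1/j$, a sample of size $m_j$ has distinct inputs. The ERM then fits every label and remains an ERM on every resample. Hence $\widehat\varepsilon=\tau_{m_j}$, while covering $\theta_0$ requires tolerance $1/(2j)$. The coverage tends to zero along $m_j$, for all $\rho$, $c$ and $\alpha$.

## 5 Comparison to Generalized Inferential Models and Other Methods

With the excess empirical risk as its statistic, the bootstrap region of Cella and Martin (2022) is contained in our set for $\rho=c=1$. For full-size resamples, (2) gives
$$\kappa=\frac{c-1-\sqrt2}{1+c}.$$
Without their consistency condition, the region therefore has worst-case coverage zero, even over finite models. This persists for every multiplier below $1+\sqrt2$. For a larger multiplier, any desired coverage can be reached by lowering the nominal $\alpha$, but the nominal level itself is never attained.

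The tolerance of Dey and Williams (2023) is valid in finite samples and covers all risk minimizers at once. However, it requires a uniform convergence function. By the central limit theorem, it is also of order at least $m^{-1/2}$ whenever some loss has positive variance. Our guarantee is asymptotic and applies to each minimizer separately. In exchange, the tolerance needs no complexity constants, and it attains faster rates by Theorem 12.

The closest analysis of an inconsistent bootstrap that we know is that of Drton and Williams (2011). They also pass to a Gaussian experiment, prove that the bootstrap likelihood ratio test is anticonservative for convex cones, and compute its size in two-dimensional examples. Theorems 6 and 7 give bounds in the opposite direction, uniformly over the dimension and the model. Inflating a bootstrap quantile is studied by Deng (2020) for maxima of centered sums, and Maillard and Saumard (2026) prove concentration bounds for the bootstrap empirical process. The additional difficulty here is the unknown excess risks $b_\theta$, which cannot be estimated on the scale of the noise.

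Other routes to valid inference exist. Local Rademacher complexities yield finite-sample, data-dependent tolerances through a fixed-point equation with conservative constants (Koltchinskii, 2006). Sample splitting yields confidence sets that are valid in irregular problems without a complexity assumption (Takatsu and Kuchibhotla, 2025). We do not claim that our sets are smaller than theirs. What Theorem 10 adds is the worst-case behavior of the bootstrap itself, with matching bounds and the exact boundary of validity.

## 6 Concluding Remarks and Future Work

Bootstrapped plausibility can select the tolerance of a confidence set for the risk minimizer without being consistent. Over all bounded VC-type models, the single number $\kappa$ governs its worst-case coverage, and resampling one twentieth of the data suffices at the usual confidence levels. The price is conservativeness in regular problems, where the ordinary bootstrap is already correct.

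Three questions remain open. At the fixed level $\alpha=0.05$ with $c=1$, we have shown validity for $\rho\le1/20$ and invalidity for $\rho\ge\rho_*$, but we have not settled the fractions in between. The logarithmic factors in the slack come from the Gaussian approximation and may be unnecessary. Finally, covering all risk minimizers simultaneously is a stronger requirement, and it may have a different critical fraction.
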